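\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{sketch}{\paragraph{Proof Sketch}}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\reg}{R_{\mathrm{gr}}}

\title{Minimax Regret against Greedy in Submodular Bandits:\\
Constant-Factor Bounds through the Whole Transition from $T^{2/3}$ to $\sqrt T$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In each of $T$ rounds, a learner selects at most $k$ of $n$ items and observes a noisy value of an unknown monotone submodular function. Tajdini, Jain and Jamieson gave upper and lower bounds on the minimax regret against the robust greedy benchmark. Their bounds differ by a factor of up to $k^{2/3}$ and by powers of $\log T$, and $\log T$ is itself of order at least $k$ where the rate passes from $T^{2/3}$ to $\sqrt T$. We remove both losses. For all $k\le n/2$ and all $T\ge nk^6\log^3(ek)$, with no upper limit on $T$, the minimax regret is within absolute constant factors of
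\[
\min_{0\le L\le k}\Big\{Ln^{1/3}T^{2/3}+\sqrt{\tbinom{n-L}{k-L}T}\Big\}.
\]
For $n/2<k<n$ and $T\ge n^{11}$, the same formula is correct within a factor $O(\sqrt{\log n})$. For $k\le n/2$ and exponentially long horizons, the lower bound holds even for coverage functions observed through clicks.
\end{abstract}

\section{INTRODUCTION}

Many decisions involve choosing a few items and seeing only their joint effect. A newsletter editor, for example, picks $k$ of $n$ topics and learns whether the reader responded, but not which topic was responsible. A new topic helps less when related topics are already present, so the response rate is a monotone submodular function of the chosen set. If this function were known, the greedy algorithm would obtain a $1-1/e$ fraction of its maximum \citep{nwf}. It is natural to ask how much reward is lost, relative to greedy, when the function must be learned.

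There are two basic strategies. The learner can imitate greedy, paying about $n^{1/3}T^{2/3}$ for each item it selects. It can also treat all $\binom nk$ sets as unrelated arms and pay $\sqrt{\binom nkT}$. \citet{tjj} combined these by taking $L$ greedy steps and then running a bandit algorithm over all completions. Write
\begin{equation}\label{eq:Phi}
N_L=\binom{n-L}{k-L},\qquad N=N_0,\qquad
\Phi=\min_{0\le L\le k}\big\{Ln^{1/3}T^{2/3}+\sqrt{N_LT}\big\}.
\end{equation}
Their algorithm has regret at most $\Phi$, up to powers of $\log T$. Their lower bound, stated for $k\le n/3$ and $T\ge512k^7n$, has $L^{1/3}$ in place of the factor $L$, unless the algorithm fixes its greedy error thresholds in advance. The logarithms also matter. The best $L$ falls from order $k$ to $0$ at horizons with $\log T\asymp k\log(n/k)$, so there the logarithms hide further powers of $k$. This raises the question:
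\begin{quote}
\emph{Is $\Phi$ the minimax regret of unrestricted algorithms throughout the transition, with nothing hidden in logarithms?}
\end{quote}
We show that it is. Our contributions are:
\begin{itemize}
\item A lower bound $\Omega(\Phi)$ for all algorithms, all $k\le n/2$ and all $T\ge nk^6\log^3(ek)$ (Theorem~\ref{thm:main}). This range contains that of \citet{tjj}.
\begin{itemize}
\item For the remaining cardinalities $n/2<k<n$ and $T\ge n^{11}$, we prove $\Omega(\Phi/\sqrt{\log n})$ (Theorem~\ref{thm:dense}).
\item For $k\le n/2$ and exponentially long horizons, the bound $\Omega(\Phi)$ holds for coverage functions with click feedback (Theorem~\ref{thm:cov}).
\end{itemize}
\item An upper bound of $42\Phi$ for all $n,k,T$ (Theorem~\ref{thm:upper}), obtained by changing the subroutines in the algorithm of \citet{tjj}.
\end{itemize}
We first define the problem and review related work. We then state the bounds and sketch their proofs. Complete proofs are in the appendices.

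\subsection{Problem Statement}

Let $\mc F$ be the class of non-decreasing submodular functions $f:2^{[n]}\to[0,1]$ with $f(\emptyset)=0$. In round $t$ the learner plays a set $S_t$ with $|S_t|\le k$. It observes $f(S_t)$ plus fresh mean-zero $1$-sub-Gaussian noise, whose law may depend on $S_t$.

A \emph{successor} of $S$ is a set $S+a=S\cup\{a\}$ with $a\notin S$. A \emph{chain} is a sequence $\emptyset=S^{(0)},S^{(1)},\dots$ in which each set is a successor of the previous one. It has length $k$ unless we say otherwise. Its greedy errors are $\epsilon_i=\max_{a\notin S^{(i-1)}}f(S^{(i-1)}+a)-f(S^{(i)})$. The \emph{robust greedy regret} is
\[
\reg=T\,B(f)-\sum_{t=1}^Tf(S_t),\qquad B(f)=\min_{\text{chains}}\Big\{f(S^{(k)})+\sum_{i=1}^k\epsilon_i\Big\}.
\]
This is the definition of \citet{tjj}, with each error threshold set to its least admissible value. The sum telescopes, so
\begin{equation}\label{eq:B}
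B(f)=\min_{\text{chains}}\sum_{i=0}^{k-1}M_f(S^{(i)}),\qquad M_f(S)=\max_{a\notin S}f(S+a)-f(S).
\end{equation}
We use \eqref{eq:B} for any set function that vanishes at $\emptyset$. Logarithms are natural unless marked otherwise, and $\asymp$ denotes equality up to absolute constant factors.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Source & Range of the lower bound & Upper bound & Lower bound\\\midrule
\citet{tjj} & $k\le n/3$, $T\ge512k^7n$ & $\tilde O(\Phi)$ & $\tilde\Omega\big(\min_L\{L^{1/3}n^{1/3}T^{2/3}+\sqrt{\binom n{k-L}T}\}\big)$\\
Theorems \ref{thm:main}, \ref{thm:upper} & $k\le n/2$, $T\ge nk^6\log^3(ek)$ & $42\Phi$ & $\Omega(\Phi)$\\
Theorems \ref{thm:dense}, \ref{thm:upper} & $n/2<k<n$, $T\ge n^{11}$ & $42\Phi$ & $\Omega(\Phi/\sqrt{\log n})$\\
Theorems \ref{thm:cov}, \ref{thm:upper} & $k\le n/2$, $T\ge10^{9k}nN^\zeta$ & $42\Phi$ & $\Omega_\zeta(\Phi)$, for coverage functions\\\bottomrule
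\end{tabular}
\caption{Bounds on the minimax robust greedy regret.}\label{tab}
\end{table}

\subsection{Related Work}

Table~\ref{tab} compares our bounds with those of the closest earlier work.

\textbf{Stochastic.} \citet{nie} and \citet{pedramfar} analyzed explore-then-commit greedy, the latter with regret $\tilde O(kn^{1/3}T^{2/3})$. \citet{tjj} observed that these analyses control $\reg$, gave the first minimax lower bound for it, and posed the $k^{2/3}$ gap as an open problem. We take three ideas from them: perturbing a concave function of $|S|$, hiding a single elevated chain (Lemma~\ref{lem:base}), and stopping greedy early.

\textbf{Approximation regret.} A weaker benchmark, studied by \citet{sg}, is $1-1/e$ times the optimum. For it, \citet{fourati} obtain $\tilde O(n^{1/3}k^{2/3}T^{2/3})$ with stochastic rewards, and \citet{wan} obtain this rate with adversarial rewards over matroids. \citet{pasteris} obtain $\tilde O(\sqrt{nkT})$ for a class containing coverage functions. \citet{nt} obtain $O(k\sqrt{nT\log(n/k)})$ for all monotone submodular rewards. \citet{qa} give a bound independent of $T$ under bounded noisy observations. These results do not bound $\reg$, and our lower bounds do not apply to their benchmark.

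\textbf{Lower bound techniques.} Hidden layers that must be found in order appear in the adaptivity lower bounds of \citet{bs} and \citet{llv}. Comparison with a reference instance is the standard method for bandits \citep{auer,ls}, and Lemma~\ref{lem:tv} is a stopped form of it. Our treatment of coverage functions uses inclusion--exclusion, as does that of \citet{ch}.

\section{LOWER BOUND}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for standard Gaussian noise, all $1\le k\le n/2$ and all $T\ge nk^6\log^3(ek)$,
\[
\inf_{\sf Alg}\sup_{f\in\mc F}\E[\reg]\ \ge\ c\,\Phi ,
\]
where the infimum ranges over all randomized algorithms.
\end{theorem}

With Theorem~\ref{thm:upper} and Lemma~\ref{lem:closed}, this gives the minimax regret in closed form:
\begin{equation}\label{eq:closed}
\inf_{\sf Alg}\sup_{f\in\mc F}\E[\reg]\asymp\min\big\{\sqrt{NT},\ (1+L_*)n^{1/3}T^{2/3}\big\},\qquad
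L_*=\max\Big\{0,\frac{\log(N^3/(n^2T))}{3\log(n/k)}\Big\}.
\end{equation}
For fixed $\zeta>0$, the rate is $kn^{1/3}T^{2/3}$ while $T\le N^{3-\zeta}/n^2$. The quantity $L_*$ drops by one each time $T$ is multiplied by $(n/k)^3$. From $T=N^3/n^2$ on, the rate is $\sqrt{NT}$.

\begin{sketch}
We take $f(S)=g(|S|)+h(S)$, with $g$ concave and $h$ small. Let $\delta\asymp(n/T)^{1/3}$ and $L\asymp\Phi/(n^{1/3}T^{2/3})$. By \eqref{eq:B}, the benchmark rises by about $L\delta$ if \emph{every} chain is offered about $L$ gains of size $\delta$. We want each gain to cost the learner $n/\delta^2$ plays of small sets. There are three obstacles.

First, a large set can test many candidate items at once. We therefore split the items into cells of three. A cell under test holds one selected item, a recently tested cell holds two, and an old cell holds three. Hints are given only about a single cell under test. Past gains are recorded by hidden pairs of recent cells, and later by hidden blocks of about $\log L$ cells. Both records are too unlikely to be hit by chance to help the learner.

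Second, plays of size $k$ are cheap, and the learner can examine $T(L\delta)^2$ such sets. We let large gains survive only on paths that lead to the members of a hidden covering design. The design has $(n/k)^{O(L)}$ members, and the definition of $\Phi$ makes them too rare to find.

Third, a union bound over the $L$ search problems would cost a logarithm. Instead we order the problems, so that each play works on at most one of them. A learner with small regret neglects some problem. One change of measure then shows that it is unlikely to learn anything about the later ones. The complete proof is in Appendix~\ref{app:main}.
\end{sketch}

When $k$ is close to $n$, this covering design has too many members. We replace it by a random family that covers most small sets, and we reward any chain that is about to become uncovered.

\begin{theorem}\label{thm:dense}
There is an absolute constant $c>0$ such that, for standard Gaussian noise, all $n/2<k<n$ and all $T\ge n^{11}$, we have $\inf_{\sf Alg}\sup_{f\in\mc F}\E[\reg]\ge c\,\Phi/\sqrt{\log n}$.
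\end{theorem}

A \emph{coverage function} has the form $f(S)=\P(S\cap Z\ne\emptyset)$ for a random set $Z\subseteq[n]$. It belongs to $\mc F$. Under \emph{click feedback} the reward is $\one\{S_t\cap Z_t\ne\emptyset\}$, where the $Z_t$ are unobserved independent copies of $Z$.

\begin{theorem}\label{thm:cov}
For every $\zeta>0$ there is $c_\zeta>0$ with the following property. If $1\le k\le n/2$ and $T\ge10^{9k}nN^\zeta$, then every algorithm has $\E[\reg]\ge c_\zeta\Phi$ on some coverage function with click feedback.
\end{theorem}

Take $\zeta=1/4$. Once $k$ and $n/k$ exceed absolute constants, this range includes every $T\ge N$. So the transition in \eqref{eq:closed} already occurs for coverage functions.

\section{MOSS UPPER BOUND}

\begin{algorithm}[h]
\caption{\textsc{Sub-MOSS}}
\begin{algorithmic}[1]
\State \textbf{Input:} horizon $T$ and stop level $L$. Halt as soon as $T$ rounds have been played.
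\State $S^{(0)}\gets\emptyset$, \ $m\gets\lceil n^{1/3}T^{2/3}\rceil$
\For{$i=1,\dots,L$}
\State Run MOSS for $m$ rounds, with the successors of $S^{(i-1)}$ as arms.
\State Let $S^{(i)}$ be the arm played in a uniformly random one of these rounds.
\EndFor
\State For the remaining rounds, run MOSS on the $N_L$ sets of size $k$ that contain $S^{(L)}$.
\end{algorithmic}
\end{algorithm}

This algorithm has the structure of \textsc{Sub-UCB} \citep{tjj}. It uses MOSS \citep{ab} in place of UCB, and it selects each greedy item by the random-round rule of \citet{bms}.

\begin{theorem}\label{thm:upper}
For all $0\le L\le k\le n$, all $T\ge1$ and all $f\in\mc F$, \textsc{Sub-MOSS} satisfies
\[
\E[\reg]\le42Ln^{1/3}T^{2/3}+40\sqrt{N_LT}.
\]
The best choice of $L$ gives $\E[\reg]\le42\Phi$.
\end{theorem}

\begin{sketch}
The benchmark is a minimum over chains, so we may evaluate it on the algorithm's own random chain. The greedy errors enter linearly. Only their expectations matter, and no confidence event is needed. See Appendix~\ref{app:upper}.
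\end{sketch}

\paragraph{Remark.} Table~\ref{tab} quotes the lower bound from the abstract of \citet{tjj}, because the explicit form in their Theorem 2.1 cannot hold for large $k$. That form contains a term of order $\sqrt{T\binom{n-k}{i^*}}$, where $i^*\le k$ is the largest integer with $16\binom{n-k}{i^*}^3\le n^2k^6T$. Take $n=k^3$ and the least $T$ for which $i^*=k$. The term then has order $kn^{1/3}T^{2/3}$. But $N\asymp\binom{n-k}k$ and $N_1=N/k^2\asymp n^{2/3}T^{1/3}$, so Theorem~\ref{thm:upper} with $L=1$ gives regret $O(n^{1/3}T^{2/3})$. Our proofs do not use their theorems.

\section{CONCLUSION}

For $k\le n/2$ and every $T\ge nk^6\log^3(ek)$, taking some greedy steps and then running a bandit algorithm over all completions is minimax optimal up to an absolute constant. At exponentially long horizons it remains optimal on the subclass of coverage functions. For $k>n/2$ and $T\ge n^{11}$ it is optimal within $O(\sqrt{\log n})$, and we do not know whether this factor can be removed. We have not treated horizons below the thresholds in our theorems.

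\appendix

\section{Lower bound proofs}

We write $C$ for absolute constants that may change from line to line. We also use a small constant $c_0\le10^{-6}$, a large absolute constant $C_0$, and a small absolute constant $\eta\le1$. No $C$ depends on these three. The hypotheses of all three theorems imply $T\ge nk^6\log^3(ek)$, which we assume throughout.

A set function is \emph{$x$-Lipschitz} if adding one item changes it by at most $x$. Put $\lambda=1/(18k^2)$. A \emph{background} is a function $g$ with
\[
g(0)=0,\qquad \tfrac14\le g(i)\le\tfrac34\quad(1\le i\le k),\qquad g(k)-g(i)\ge\frac{k-i}{16k}\quad(0\le i\le k).
\]
Our instances are $f(S)=g(|S|)+h(S)$ for $|S|\le k$, where $h$ is random, $h(\emptyset)=0$ and $|h|\le1/20$. Lemma~\ref{lem:embed} supplies a background for which $f$ extends to a member of $\mc F$ whenever $h$ is $\lambda$-Lipschitz.

Rewards are either unit-variance Gaussian or Bernoulli. For two instances of the above form, the KL divergence between the reward laws at $S$ is at most $8$ times the squared difference of the means. In the Bernoulli case this holds because all means on nonempty sets lie in $[1/5,4/5]$.

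Fix an algorithm. Expectations include the draw of $h$, so a lower bound on $\E[\reg]$ also holds for some fixed $h$. Since $B(f)=g(k)+B(h)$, round $t$ contributes at least
\begin{equation}\label{eq:round}
\frac{k-|S_t|}{16k}+B(h)-h(S_t)
\end{equation}
to $\reg$. We write $D=\sum_t(k-|S_t|)/k$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Steps 1 to 4 hold for every $k<n$ and every background. They are reused for the other two theorems.

\subsubsection*{Step 1: A single hidden chain}

\begin{lemma}\label{lem:base}
Let $\Delta_0=\eta\min\{(n/T)^{1/3},(N/T)^{1/2}\}$. Let $h$ equal $\Delta_0$ on the nonempty sets of a uniformly random chain and $0$ elsewhere. Then $h$ is $\lambda$-Lipschitz and $\E[\reg]\ge\Delta_0T/4$.
\end{lemma}

\begin{proof}
We have $\Delta_0\le\eta/k^2\le\lambda$. Also $M_h(\emptyset)=\Delta_0$ and $M_h\ge0$, so $B(h)\ge\Delta_0$. Let $Y$ be the fraction of rounds with $h(S_t)>0$. By \eqref{eq:round}, $\reg\ge D/16+\Delta_0T(1-Y)$. We may therefore assume $\E D\le16\Delta_0T$.

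A fixed set of size $i$ lies on the chain with probability $1/\binom ni$. For $1\le i<k$ this is at most $2(k-i)/(kn)$: use $\binom ni\ge n$ if $i\le k/2$, and $\binom ni\ge\binom n2\ge nk/2$ otherwise. Apply Lemma~\ref{lem:tv} with trivial $\mc G$, with $f^0(S)=g(|S|)$, and with
\[
w(S)=\Delta_0^2\Big(\frac{2(k-|S|)}{kn}+\frac1N\Big).
\]
Then $\beta\le32\Delta_0^3T/n+\Delta_0^2T/N\le33\eta^2$. Since $\E^0Y\le1/n\le1/2$, we get $\E Y\le3/4$ for small $\eta$.
\end{proof}

\subsubsection*{Step 2: Parameters and the function on small sets}

Put $\kappa=\Phi/(n^{1/3}T^{2/3})$, so that $\kappa\le k+1$. Let $\omega=1$ if $k\le n/2$ and $\omega=\sqrt{\log n}$ otherwise, and let $L_0=c_0\kappa/\omega$. Lemma~\ref{lem:base} gives regret at least $\eta\Phi/(4\max\{1,\kappa\})$. This is $\Omega(\Phi/\omega)$ if $L_0\le C_0$, so assume $L_0>C_0$.

The term of \eqref{eq:Phi} with index $i=\lfloor\kappa/2\rfloor\ge\kappa/3$ is at least $\Phi$, so $\sqrt{N_iT}\ge\Phi/2$. Since $N_i\le N(k/n)^i$, this gives
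\begin{equation}\label{eq:key}
n^{2/3}T^{1/3}\le4\kappa^{-2}N(k/n)^{\kappa/3}.
\end{equation}
Let $\iota\in\{0,1,2\}$ be the remainder of $n$ modulo $3$. For the rest of Appendix A, set
\begin{gather*}
b=\lceil\log_2L_0\rceil+1,\qquad J=2\lfloor L_0/(2b)\rfloor,\qquad L=bJ,\qquad\ell=15L+\iota,\qquad s=2\ell,\\
\delta=\eta(n/T)^{1/3},\qquad\gamma=b\delta,\qquad\Delta=J\gamma=L\delta .
\end{gather*}
For large $C_0$ we have $J\ge8$, $L_0/2\le L\le L_0$ and $s\le31L\le62c_0k\le k/10^4$. Also $b\le2\log(ek)$, so $\gamma\le2\eta/k^2$. For small $\eta$ it follows that $18\gamma\le\lambda$ and $6\Delta\le10\gamma s\le1/100$. We will prove a regret bound of $\Delta T/8$. This suffices, because
\begin{equation}\label{eq:goal}
\Delta T/8\ge\eta c_0\Phi/(16\omega).
\end{equation}

\paragraph{Regular sets.}
Split $[n]$ into $\lfloor n/3\rfloor$ \emph{cells} of three items and $\iota$ spare items. Let $U(S)$ be the set of cells that meet $S$, and $F(S)$ the set of cells contained in $S$. A move of type $y\in\{1,2,3\}$ adds an item from a cell that currently holds $y-1$ selected items.

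A chain of length $\ell$ is \emph{regular} if it first adds the spare items and then performs $J$ \emph{phases}. A phase consists of $15b$ moves whose types spell the word
\[
(1122)^{2b}\;1^b\;2^b\;3^{5b}.
\]
Each phase fills $5b$ new cells. A move of the scheduled type is always available, and any such move can be continued to a regular chain. Let $\mc R$ be the family of \emph{regular sets}, the members of regular chains. Let $d_{\mc R}$ be the distance to $\mc R$ defined in Lemma~\ref{lem:dist}.

For $\iota\le|S|\le\ell$, the \emph{offset} of $S$ is $o=(|S|-\iota)\bmod15b$. A regular set is \emph{active} if $\iota\le|S|<\ell$ and $o\le9b$. An active set satisfies $|F(S)|<5L$ and $|U(S)\setminus F(S)|\le5b$. None of these notions involves randomness.

\paragraph{Hidden data.}
Draw disjoint \emph{blocks} $A_1,\dots,A_{5J}$, of $b$ cells each, uniformly at random. For each $j\le5J$ and each set $F$ of at most $5L$ cells, independently draw a \emph{key} $(u_1,v_1,\dots,u_{2b},v_{2b})$. This is a uniformly random sequence of distinct cells outside $F$.

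Let $\chi(S)$ be the number of blocks contained in $U(S)$. For active $S$, let $j(S)$ be the least $j$ with $A_j\not\subseteq F(S)$. It exists because $|F(S)|<5L$. Using the key indexed by $(j(S),F(S))$, put
\[
r(S)=\max\{0\le r\le2b:\ u_1,v_1,\dots,u_r,v_r\in U(S)\},\qquad z(S)=|A_{j(S)}\setminus U(S)|.
\]
We say that $S$ has a \emph{hint} if $o\equiv1\pmod4$, $r(S)<2b$, and $u_{r(S)+1}$ is the only cell holding exactly one item of $S$. Define
\[
G(S)=\begin{cases}
\delta\,r(S)+\delta\,\one\{S\text{ has a hint}\},&0\le o\le8b,\\
\gamma\,\one\{r(S)\ge b\text{ and }z(S)\le9b-o\},&8b<o\le9b.
\end{cases}
\]
The first case guides a chain to the pairs of the key. The second guides a chain that has found $b$ pairs to the next block. For $|S|\le\ell$, define
\begin{equation}\label{eq:P}
P(S)=\gamma\chi(S)-5\gamma\,d_{\mc R}(S)+\one\{S\text{ active}\}\big(G(S)-\gamma\one\{z(S)=0\}\big).
\end{equation}
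For $|S|>\ell$, put $P(S)=\max\{P(X):X\subseteq S,\ |X|=\ell\}$.

We have $P(\emptyset)=0$. The last term of \eqref{eq:P} lies in $[-\gamma,2\gamma]$, so $P\le5\Delta+2\gamma\le6\Delta$. Both $\chi$ and $d_{\mc R}$ are $1$-Lipschitz, so $P$ is $9\gamma$-Lipschitz up to size $\ell$. From size $\ell$ on, $P$ is non-decreasing. It is also $18\gamma$-Lipschitz there, as one sees by exchanging one item of $X$. Finally, put
\[
\psi(i)=\Delta/2-10\gamma(s-i)_+,\qquad H(S)=\max\{\psi(|S|),P(S)\}.
\]
For $|S|\le\ell$ we have $\psi(|S|)\le-9\gamma\ell\le P(S)$, so $H(S)=P(S)$. From size $\ell$ on, $H$ is non-decreasing.

\subsubsection*{Step 3: Every chain is offered large gains}

\begin{lemma}\label{lem:bench}
Every chain satisfies $\sum_{i<\ell}M_P(S^{(i)})\ge3\Delta/4$.
\end{lemma}

\begin{proof}
\emph{Regular sets.} If $S$ is regular and $|S|<\iota$, adding a spare item shows that $M_P(S)\ge0$. For regular $S$ with $\iota\le|S|<\ell$, we claim that
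\begin{equation}\label{eq:table}
M_P(S)\ge\begin{cases}\delta,&o\in\{0,4,\dots,8b-4\},\\-\gamma,&o=8b,\\0,&\text{otherwise.}\end{cases}
\end{equation}
A scheduled move from an offset $o<9b$ keeps the set active. It preserves $F(S)$, $j(S)$ and the key. It decreases neither $r(S)$ nor $\chi(S)-\one\{z(S)=0\}$. At these offsets it therefore suffices to follow $G$. Write $r=r(S)$.
\begin{itemize}
\item Suppose $o<8b$ and $o\equiv0\pmod 4$. Then $|U(S)\setminus F(S)|=o/2<4b$, so $r<2b$. If $S$ meets one of $u_{r+1},v_{r+1}$, add an item of the other, which increases $r$. If it meets neither, add an item of $u_{r+1}$, which creates a hint. In both cases $G$ rises by at least $\delta$.
\item Suppose $o<8b$ and $o\not\equiv0\pmod4$. If $S$ has a hint, then $v_{r+1}$ is empty and the next move has type $1$. Adding an item of $v_{r+1}$ increases $r$, which pays for the lost hint. If $S$ has no hint, any scheduled move works.
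\item Suppose $8b\le o<9b$. Add an item of an empty cell, taking the cell from $A_{j(S)}$ if $z(S)>0$. This preserves the condition $z\le9b-o$, which always holds at $o=8b$. So for $o>8b$, $G$ does not decrease. For $o=8b$, $G$ goes from at most $2\gamma$ to $\gamma$ if $r\ge b$, and from less than $\gamma$ to $0$ if $r<b$.
\item Suppose $o\ge9b$. Then $P(S)\le\gamma\chi(S)$, since at $o=9b$ a positive $G$ requires $z=0$. A regular successor $S'$ is either inactive or has offset $0$. If it is active with offset $0$, then $U(S')=F(S')$, so $G(S')=0$ and $z(S')>0$. In both cases $P(S')=\gamma\chi(S')\ge P(S)$.
\end{itemize}
This proves \eqref{eq:table}. Over one phase, these bounds sum to $2b\delta-\gamma=\gamma$.

\emph{Irregular sets.} Let $S$ be irregular with $|S|<\ell$. A successor with the same value of $d_{\mc R}$ is irregular, and its value of $P$ is at least $P(S)$. A successor with smaller $d_{\mc R}$ gains at least $4\gamma$. Call $S$ \emph{repairable} if it has a successor of the second kind. By Lemma~\ref{lem:dist},
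\[
M_P(S)\ge4\gamma\,\one\{S\text{ repairable}\}.
\]
An irregular set with a regular successor is repairable. So is an irregular set $S$ of offset $0$. Indeed, a nearest regular set $K$ consists of the spare items and whole cells. Choose $a\in S\setminus K$ and $a'\in K\setminus S$. Then $K+a$ is regular, and $|(S+a')\setminus(K+a)|=d_{\mc R}(S)-1$.

\emph{Summation.} Group the sets of the chain with sizes in $[\iota,\ell)$ into $J$ phases of $15b$ consecutive sizes. Leave aside for now the gains at repairable sets. A phase then contributes at least $\gamma$ if all its sets are regular, and at least $-\gamma$ otherwise.

Suppose a phase other than the last contains an irregular set. The chain either becomes regular again by the first set of the next phase, or is still irregular at that set. In both cases there is a repairable set in this phase or at the start of the next. Charge the loss of $2\gamma$ to that set. Each repairable set is charged at most twice, and its gain of $4\gamma$ covers the charges. The total is therefore at least $(J-2)\gamma\ge3\Delta/4$.
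\end{proof}

\subsubsection*{Step 4: The learner cannot collect the gains}

\begin{lemma}\label{lem:reduce}
Let $\mc O$ be a random family of sets, independent of the blocks and keys, and let $p(S)=\P(S\in\mc O)$. Suppose that a random function $h$ satisfies the following for all $|S|\le k$.
\begin{enumerate}
\item[(i)] $h(\emptyset)=0$, $\psi(|S|)\le h(S)\le6\Delta$, and $B(h)\ge3\Delta/4$.
\item[(ii)] If $S\notin\mc O$, then $h(S)=H(S)$ for $|S|\le s$, $h(S)\le H(S)$ for $s<|S|\le8s$, and $h(S)=\Delta/2$ for $|S|>8s$.
\item[(iii)] Either (a) $|S|<k$ and $p(S)\le Cn^{-7}$, or (b) $|S|>8s$ and $p(S)\le C/(L^2n^{2/3}T^{1/3})$.
\end{enumerate}
Then $\E[\reg]\ge\Delta T/8$.
\end{lemma}

\begin{proof}
We may assume $\E[\reg]\le\Delta T$. Then \eqref{eq:round} and (i) give $\E D\le112\Delta T$.

\emph{A neglected label.} Call $(j(S),r(S))$ the \emph{label} of an active set $S$. Active sets have size at most $k/2$, so at most $2D$ plays are active. There are $L/2$ labels $(j,r)$ with $j\le J/2$ and $r<b$. Fix one of them for which
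\begin{equation}\label{eq:neglect}
\E\,\#\{t:S_t\text{ has label }(j,r)\}\le4\,\E D/L.
\end{equation}

\emph{The reference instance.} Let $\mc G$ be the $\sigma$-field generated by $A_1,\dots,A_{j-1}$, all keys with first index below $j$, and the first $r$ pairs of all keys with first index $j$. Replace every other entry of the blocks and keys by a fictitious cell that no set meets. Let $P^0$ be the resulting version of $P$, and put
\[
h^0(S)=\max\{\psi(|S|),P^0(S)\},\qquad f^0(S)=g(|S|)+h^0(S).
\]
These functions are $\mc G$-measurable. We have $h^0(\emptyset)=0$, $h^0\le6\Delta$ and $|P-P^0|\le5\Delta+3\gamma\le6\Delta$. For $|S|\ge\ell$ we have $P^0(S)\le(j-1)\gamma<\Delta/2$. Hence $h^0(S)=\Delta/2$ for $|S|\ge s$.

Fix $S$. We bound $\E[(h(S)-h^0(S))^2\mid\mc G]$ by splitting into events. Probabilities in this computation are conditional on $\mc G$.

\emph{The event $S\in\mc O$.} In case (a), use $|h-h^0|\le6\Delta+10\gamma s\le CbL\delta\le Cn^2\delta$. The contribution is at most
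\[
\frac{C\delta^2}{n^3}\le\frac{C\delta^2}{nL}\cdot\frac{k-|S|}k.
\]
In case (b), $|h(S)-h^0(S)|\le6\Delta$, and the contribution is at most $C\eta^2/T$.

If $S\notin\mc O$ and $|S|>8s$, then $h(S)=h^0(S)$. It remains to treat $S\notin\mc O$ with $|S|\le8s$. There (i) and (ii) give $|h(S)-h^0(S)|\le|P(S)-P^0(S)|$.

\emph{Hitting an unknown block.} Let $E_1$ be the event that $A_{j'}\subseteq U(S)$ for some $j'\ge j$. Each such block is uniform within a pool of at least $n/4$ cells. Since $32s/n\le2^{-5}$ and $2^{b-1}\ge L$,
\[
\P(E_1)\le5J(32s/n)^b\le5L\cdot\frac{32s}n\cdot L^{-5}\le\frac C{nL^3}.
\]
Thus $E_1$ contributes at most $36\Delta^2\,\P(E_1)\le C\delta^2/(nL)$. Here $(k-|S|)/k\ge1/2$.

\emph{Hitting an unknown key entry.} Say that $S$ is \emph{ready} if it is active, $F(S)$ contains $A_1,\dots,A_{j-1}$, and $U(S)$ contains the first $r$ pairs of the key $(j,F(S))$. Readiness is $\mc G$-measurable.

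Outside $E_1$, the two versions of $\chi$ agree on all subsets of $S$. If $S$ is active, the two versions of $j(S)$ and of $\one\{z(S)=0\}$ agree as well, and $j(S)\le j$. If moreover $S$ is not ready, then either $j(S)<j$, or $j(S)=j$ and $r(S)<r$. In both cases the two versions of $G(S)$ agree. So outside $E_1$ we have $P(S)=P^0(S)$ unless $S$ is ready.

Let $S$ be ready. The next pair $(u_{r+1},v_{r+1})$ of the key $(j,F(S))$ is uniform within a pool of at least $n/4$ cells. At most $5b$ cells of this pool meet $S$. The event $E_2$ that both cells of the pair meet $S$ therefore has probability at most $(20b/n)^2$. On $E_2\setminus E_1$ we have $|P(S)-P^0(S)|\le2\gamma$.

Outside $E_1\cup E_2$, the label of $S$ is $(j,r)$. Since $r<b$, the only possible difference between $P(S)$ and $P^0(S)$ is a hint. It has size $\delta$ and requires $u_{r+1}$ to be one specified cell, which has probability at most $4/n$. As $b^4\le Cn$, the last two cases together contribute at most
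\[
4\gamma^2(20b/n)^2+4\delta^2/n\le C\delta^2/n .
\]
Since $\P(E_1\cup E_2)\le1/2$, we have also shown that
\[
\one\{S\text{ has label }(j,r)\}\le\one\{S\text{ ready}\}\le2\,\P(S\text{ has label }(j,r)\mid\mc G).
\]

\emph{Change of measure.} These estimates show that both hypotheses of Lemma~\ref{lem:tv} hold for
\[
w(S)=C\Big(\frac{\delta^2}n\one\{S\text{ has label }(j,r)\}+\frac{\delta^2}{nL}\cdot\frac{k-|S|}k+\frac{\eta^2}T\Big).
\]
By \eqref{eq:neglect} and the bound on $\E D$, we have $\beta\le C(\delta^3T/n+\eta^2)\le C\eta^2$.

Let $Y$ be the fraction of rounds with $S_t\in\mc O$. Under $\P^0$ the history is independent of $\mc O$. So $\E^0Y\le\max_Sp(S)\le C/L^2\le1/100$ for large $C_0$. For small $\eta$, Lemma~\ref{lem:tv} gives $\E Y\le1/48$.

Now use \eqref{eq:round}. A round with $|S_t|\le8s$ contributes at least $1/32-6\Delta\ge\Delta/4$. Any other round contributes at least $\Delta/4-6\Delta\one\{S_t\in\mc O\}$. Hence $\E[\reg]\ge\Delta T(1/4-6/48)=\Delta T/8$.
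\end{proof}

\subsubsection*{Step 5: The function on large sets}

Let $k\le n/2$. Partition $[n]$ into at most $3sn/k$ parts, each of size at most $\lfloor k/s\rfloor$. There are at least $s$ parts. Extend each union of $s$ parts to a $k$-set. This gives at most $(3en/k)^s\le(9n/k)^s$ sets of size $k$, and every $s$-set lies in one of them.

For each $s$-set, fix one path of successors that leads to such a $k$-set. Take the sets on these paths together with all sets of size at most $s$. Apply to this family a uniformly random permutation of $[n]$, independent of the blocks and keys. The resulting family $\mc K$ is a union of chains. Define
\begin{equation}\label{eq:h}
h(S)=\max\big\{\psi(|S|),\ \min\{P(S),\,6\Delta-\lambda d_{\mc K}(S)\}\big\},\qquad
\mc O=\{S:|S|>8s,\ \lambda d_{\mc K}(S)<6\Delta\}.
\end{equation}
The three functions combined in $h$ are $\lambda$-Lipschitz, so $h$ is too. Lemma~\ref{lem:embed} therefore gives an instance in $\mc F$. We check the conditions of Lemma~\ref{lem:reduce}.

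Condition (ii) follows from \eqref{eq:h}, since $P\le6\Delta$ and $d_{\mc K}=0$ up to size $s$.

For (i), only the bound on $B(h)$ needs proof. If $\ell\le|S|<k$, then $S$ has a successor at which $d_{\mc K}$ is no larger, while $P$ and $\psi$ do not decrease. So $M_h(S)\ge0$. Since $h=P$ up to size $\ell$, Lemma~\ref{lem:bench} gives $B(h)\ge3\Delta/4$.

For (iii), note that $\lambda d_{\mc K}(S)<6\Delta$ implies $d_{\mc K}(S)\le s$, because $18\gamma\le\lambda$. The family $\mc K$ has at most $(en/s)^s$ members of each size. At most $(en/s)^{2s}$ sets of that size lie within distance $s$ of a given member. So for each size, the number of sets with $\lambda d_{\mc K}(S)<6\Delta$ is at most
\[
V=(en/s)^{3s}.
\]
By symmetry, for $8s<|S|\le k\le n-8s$,
\begin{equation}\label{eq:rare}
p(S)\le\frac V{\binom n{8s}}\le\big(e^38^8(s/n)^5\big)^s\le(s/n)^s\le s^72^{7-s}n^{-7}\le Cn^{-7}.
\end{equation}
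This proves (a) for all $|S|<k$. For $|S|=k$ we prove (b) in two cases.
\begin{itemize}
\item If $6\Delta\le\lambda$, then $S\in\mc O$ requires $S\in\mc K$. So $p(S)\le(9n/k)^s/N\le(n/k)^{5s}/N$. Since $5s\le\kappa/3$ and $L\le\kappa$, inequality \eqref{eq:key} gives $L^2n^{2/3}T^{1/3}p(S)\le4$.
\item If $6\Delta>\lambda$, then $T^{1/3}\le108k^2Ln^{1/3}$. So $L^2n^{2/3}T^{1/3}\le108n^6$, and \eqref{eq:rare} gives (b).
\end{itemize}
Lemma~\ref{lem:reduce} and \eqref{eq:goal}, with $c_0=10^{-6}$, complete the proof.\qed

\subsection{Proof of Theorem \ref{thm:dense}}

Only Step 5 changes. We again take $c_0=10^{-6}$.

\paragraph{Construction.}
Draw $I=\lceil8(\log n)N/N_{9s}\rceil$ uniformly random orderings of $[n]$, independently of each other and of the blocks and keys. Let $K_y$ consist of the first $k$ items of ordering $y$. A set is \emph{covered} if it lies in some $K_y$, and \emph{safe} if all its successors are covered. Every subset of a safe set is safe and covered. Put $h(\emptyset)=0$, and for $1\le|S|\le s$ put
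\[
h(S)=\begin{cases}H(S),&S\text{ safe},\\6\Delta,&S\text{ covered but not safe},\\\psi(|S|),&S\text{ not covered}.\end{cases}
\]
For a covered $s$-set $X$, take the first $K_y$ containing it. The \emph{path} of $X$ adds the items of $K_y\setminus X$ according to ordering $y$. For $|S|>s$, let $h(S)$ be the maximum of $\Delta/2$ and the values $h(X)$ over all $X$ whose path contains $S$. Let $\mc O$ consist of the unsafe sets of size at most $8s$ and the larger sets that lie on a path.

All values of $h$ lie in an interval of length $6\Delta+10\gamma s\le CbL\delta$. As $T\ge n^{11}$, this length is at most $C\eta\,n^{-7/3}\log n\le\lambda$. So Lemma~\ref{lem:embed} applies.

\paragraph{Conditions (i) and (ii).}
Condition (ii) holds because subsets of safe sets are safe and $H$ is non-decreasing from size $\ell$ on. In (i), only the bound on $B(h)$ needs proof.

Following a path shows that $M_h(S)\ge0$ for $s\le|S|<k$. Now let $|S|<s$. If $S$ is not covered, then $M_h(S)\ge0$ because $\psi$ is non-decreasing. If $S$ is covered but unsafe, it has a covered successor. That successor is unsafe and has value $6\Delta$, so again $M_h(S)\ge0$. If $S$ is safe, then $M_h(S)\ge M_H(S)$.

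Consider a chain. If $S^{(0)},\dots,S^{(s-1)}$ are all safe, Lemma~\ref{lem:bench} shows that its sum in \eqref{eq:B} is at least $3\Delta/4$. Otherwise let $S^{(i)}$ be its first unsafe set. This set is covered, so the terms up to index $i$ sum to at least $h(S^{(i)})+M_h(S^{(i)})=6\Delta$. All later terms are nonnegative. Thus $B(h)\ge3\Delta/4$.

\paragraph{Condition (iii).}
A fixed set of size at most $9s$ is uncovered with probability at most $(1-N_{9s}/N)^I\le n^{-8}$. So $p(S)\le n^{-7}$ for $|S|\le8s$. At most $\binom ns\le V$ sets of each size lie on paths, so \eqref{eq:rare} holds for $8s<|S|\le\min\{k,n-8s\}$. It remains to prove (b) for $|S|=k-i$ with $0\le i\le8s$.

A set of this size on a path is obtained from some $K_y$ by deleting $i$ of its last $i+s$ items. Write $\bar k=n-k$. Using symmetry and the identity $\binom n{k-i}=N\binom ki/\binom{\bar k+i}i$, we get
\[
p(S)\le\frac{I\binom{i+s}i}{\binom n{k-i}}\le\frac IN\binom{\bar k+i}i\Big(\frac{9s}k\Big)^i\le\frac IN\Big(1-\frac{9s}k\Big)^{-\bar k-1}\le\frac INe^{72s\bar k/n}.
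\]
The third inequality bounds one term of the negative binomial series by its sum. Also
\[
\frac N{N_{9s}}=\prod_{t=0}^{9s-1}\Big(1+\frac{\bar k}{k-t}\Big)\le e^{27s\bar k/n}.
\]
Hence $p(S)\le9(\log n)e^{99s\bar k/n}/N$. Now use \eqref{eq:key}, together with $k/n\le e^{-\bar k/n}$, $L\le\kappa/\sqrt{\log n}$ and $99s\le\kappa/3$:
\[
L^2n^{2/3}T^{1/3}p(S)\le36\,\frac{L^2\log n}{\kappa^2}\,e^{(99s-\kappa/3)\bar k/n}\le36.
\]
Lemma~\ref{lem:reduce} and \eqref{eq:goal} complete the proof.\qed

\subsection{Proof of Theorem \ref{thm:cov}}

Click rewards are Bernoulli, so Appendix~\ref{app:main} applies with the background of Lemma~\ref{lem:cov}. We only need to check that its two perturbations satisfy the hypothesis of that lemma. The assumption on $T$ gives $(n/T)^{1/3}\le1000^{-k}N^{-\zeta/3}$.

The perturbation of Lemma~\ref{lem:base} has $\sum_S|h(S)|\le\eta k\,1000^{-k}$, which is at most $700^{-k}$ for small $\eta$.

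For \eqref{eq:h}, write $h(S)=\psi(|S|)+h'(S)$. The function $h'$ vanishes unless $\lambda d_{\mc K}(S)<6\Delta$, so its support has at most $V$ sets of each size. With $x=62c_0$ we have $s\le xk$. Since $n/k\ge2$ and $N\ge(n/k)^k$,
\[
V\le\Big(\frac{en}{xk}\Big)^{3xk}\le N^{3x(1+\log_2(e/x))}\le N^{\zeta/3}
\]
if $c_0$ is small enough in terms of $\zeta$. Both $|\psi|$ and $|h'|$ are at most $CbL\delta\le Ck^2\delta$. For small $\eta$, therefore,
\[
\sum_{i=0}^k|\psi(i)|+\sum_{|S|\le k}|h'(S)|\le Ck^3V\delta\le C\eta k^3\,1000^{-k}\le700^{-k}.
\]
So all the hard instances extend to coverage functions.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We use Theorem 9.1 of \citet{ls}: on a $1$-sub-Gaussian bandit with $K$ arms and horizon $m$, the expected regret of MOSS is at most $39\sqrt{Km}$ plus the sum of the gaps. For means in $[0,1]$, the regret is thus at most $40\sqrt{Km}$. (If $K>m$, this bound is trivial.)

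An exact greedy chain shows that $B(f)\le1$. So the first $\min\{Lm,T\}$ rounds contribute at most $Lm\le2Ln^{1/3}T^{2/3}$. If $Lm\ge T$, we are done.

Otherwise let $\epsilon_1,\dots,\epsilon_L$ be the greedy errors of the algorithm's chain. Given $S^{(i-1)}$, the expectation of $\epsilon_i$ is the expected regret of the $i$-th run of MOSS divided by $m$. So $\E\epsilon_i\le40\sqrt{n/m}\le40(n/T)^{1/3}$. Completing the chain by exact greedy steps shows that, for every outcome,
\[
B(f)\le\sum_{i=1}^L\epsilon_i+\max\{f(K):K\supseteq S^{(L)},\ |K|=k\}.
\]
The remaining rounds therefore contribute at most $40LT(n/T)^{1/3}+40\sqrt{N_LT}$ in expectation.\qed

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:embed}
There is a background $g$ such that, for every $\lambda$-Lipschitz $h$ on the sets of size at most $k$ with $h(\emptyset)=0$, the function $g(|S|)+h(S)$ extends to a member of $\mc F$.
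\end{lemma}

\begin{proof}
Passing through $S\cap X$ shows that $|h(S)-h(X)|\le\lambda|S\triangle X|$. Extend $h$ to all sets by the usual formula $\min_{|X|\le k}\{h(X)+\lambda|S\triangle X|\}$. Then clip it to the interval with endpoints $\pm\lambda(2k-|S|)_+$. The result is $\lambda$-Lipschitz, is unchanged for $|S|\le k$, and vanishes for $|S|\ge2k$. Take the concave non-decreasing function
\[
g(i)=\tfrac14\one\{i\ge1\}+\tfrac12\big(1-(1-\tfrac i{3k})_+^2\big).
\]
For $i<2k$ we have $g(i+1)-g(i)\ge(6k-2i-1)\lambda$ and $g(i+2)-2g(i+1)+g(i)\le-2\lambda$. In particular, $g$ is a background. The first and second differences of $h$ are at most $\lambda$ and $2\lambda$ in absolute value. So the sum is non-decreasing and submodular. Its values lie in $[0,3/4+2k\lambda]\subseteq[0,1]$.
\end{proof}

\begin{lemma}\label{lem:dist}
Let $\mc K$ be a nonempty union of chains of a common length $k'$. For $|S|\le k'$, put $d_{\mc K}(S)=\min\{|S\setminus K|:K\in\mc K,\ |K|=|S|\}$. Then $d_{\mc K}$ is $1$-Lipschitz, and every $S$ with $|S|<k'$ has a successor at which $d_{\mc K}$ is no larger.
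\end{lemma}

\begin{proof}
Let $K$ be nearest to $S$, and let $K'\in\mc K$ be a successor of $K$. Then $|(S+a)\setminus K'|$ is at most $d_{\mc K}(S)+1$ for every $a$, and at most $d_{\mc K}(S)$ for $a\in K'\setminus S$. Conversely, let $K'$ be nearest to $S+a$, and let $K\in\mc K$ precede it on a chain. Then $|S\setminus K|\le d_{\mc K}(S+a)+1$.
\end{proof}

\begin{lemma}\label{lem:tv}
Let a mean function $f$ and weights $w(S)\ge0$ depend on a finitely valued random parameter $\theta$. Let $\mc G\subseteq\sigma(\theta)$, and let $f^0$ be a $\mc G$-measurable mean function. Assume that the KL divergence between the two reward laws at $S$ is at most $8(f(S)-f^0(S))^2$. Put $\bar w(S)=\E[w(S)\mid\mc G]$, and suppose that for every $S$,
\[
\E[(f(S)-f^0(S))^2\mid\mc G]\le\bar w(S),\qquad w(S)\le2\bar w(S).
\]
Let $\P$ and $\P^0$ be the joint laws of $\theta$ and the history when the rewards have means $f$ and $f^0$, respectively. Then their total variation distance is at most $7\beta^{1/3}$, where $\beta=\E\sum_tw(S_t)$ is computed under $\P$.
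\end{lemma}

\begin{proof}
Fix $x>0$. Let $\tau$ be the first round with $\sum_{t\le\tau}\bar w(S_t)>x$, and let $\tau=\infty$ if there is none. The \emph{stopped record} consists of $\theta$, the actions up to and including round $\tau$, and the rewards before round $\tau$.

Under $\P^0$, the history and $\theta$ are conditionally independent given $\mc G$. By the chain rule, the KL divergence of the record's law under $\P^0$ from its law under $\P$ is at most $8\,\E^0\sum_{t<\tau,\,t\le T}\bar w(S_t)\le8x$. By Pinsker's inequality, these two laws are within total variation distance $2\sqrt x$. The variable
\[
Q=\one\{\tau\le T\}\,\frac{\sum_{t\le\tau}w(S_t)}{2\sum_{t\le\tau}\bar w(S_t)}
\]
lies in $[0,1]$ and is a function of the record. Conditional independence gives $\E^0Q=\P^0(\tau\le T)/2$. Also $\E Q\le\beta/(2x)$. Hence $\P^0(\tau\le T)\le\beta/x+4\sqrt x$.

For any event $E$, the event $E\cap\{\tau=\infty\}$ is determined by the record. So $\P^0(E)\le\P(E)+\beta/x+6\sqrt x$. Take $x=\beta^{2/3}$, or let $x\to0$ if $\beta=0$.
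\end{proof}

\begin{lemma}\label{lem:cov}
There is a background $g$ with the following property. Suppose $h(S)=\psi(|S|)+h'(S)$ for $|S|\le k$, where $h(\emptyset)=0$ and $\sum_{i=0}^k|\psi(i)|+\sum_{|S|\le k}|h'(S)|\le700^{-k}$. Then $g(|S|)+h(S)$ extends to a coverage function.
\end{lemma}

\begin{proof}
For a signed measure $\nu$ on $2^{[n]}$, write $\hat\nu(S)=\nu\{Y:Y\supseteq S\}$. If $\nu$ is a probability measure, then $1-\hat\nu$ is a coverage function, with $Z=[n]\setminus Y$.

Let $\mu_u$ be the law of a set that contains each item independently with probability $u$. Put $u_y=\frac14+\frac y{2k}$ for $0\le y\le k$, and
\[
\mu=\frac14\Big(\mu_0+\mu_1+\mu_{1-1/(2k)}+\frac1{k+1}\sum_{y=0}^k\mu_{u_y}\Big),\qquad g(|S|)=1-\hat\mu(S).
\]
The first two components give $g(i)\in[1/4,3/4]$ for $i\ge1$. The third gives $g(i+1)-g(i)\ge1/(16k)$ for $i<k$. So $g$ is a background.

For $|X|\le k$, define a signed product measure $\nu_{X,y}$ as follows. An item of $X$ has weight $1$ when present and $-1$ when absent. Any other item has weight $u_y$ when present and $1-u_y$ when absent. Then
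\[
\hat\nu_{X,y}(S)=\one\{X\subseteq S\}\,u_y^{|S\setminus X|},\qquad|\nu_{X,y}|\le4^k\mu_{u_y}\quad\text{pointwise}.
\]
Let $\alpha_{i,y}$ be the coefficient of $\xi^i$ in the Lagrange polynomial $\prod_{y'\ne y}(\xi-u_{y'})/(u_y-u_{y'})$. Interpolating $\xi^{i'}$ shows that $\sum_y\alpha_{i,y}u_y^{i'}=\one\{i=i'\}$ for $0\le i,i'\le k$. The coefficients of the numerator are at most $2^k$ in absolute value. The denominator has absolute value $y!(k-y)!/(2k)^k\ge(4e)^{-k}$. So $|\alpha_{i,y}|\le(8e)^k$.

The measure $\sigma_{X,i}=\sum_y\alpha_{i,y}\nu_{X,y}$ therefore satisfies
\[
\hat\sigma_{X,i}(S)=\one\{X\subseteq S,\ |S\setminus X|=i\}\quad(|S|\le k),\qquad|\sigma_{X,i}|\le4(k+1)(32e)^k\mu\le700^k\mu .
\]
Put $\nu=\sum_i\psi(i)\sigma_{\emptyset,i}+\sum_Xh'(X)\sigma_{X,0}$. Then $\hat\nu=h$ on sets of size at most $k$, and $|\nu|\le\mu$. The total mass of $\nu$ is $h(\emptyset)=0$. So $\mu-\nu$ is a probability measure, and its coverage function is the required extension.
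\end{proof}

\begin{lemma}\label{lem:closed}
For $k\le n/2$ and $L_*$ as in \eqref{eq:closed}, we have $\Phi\asymp\min\{\sqrt{NT},(1+L_*)n^{1/3}T^{2/3}\}$. For $k\le n/3$, the same holds when $N_L$ is replaced by $\binom n{k-L}$ in \eqref{eq:Phi}.
\end{lemma}

\begin{proof}
We have $N_L/N=\binom kL/\binom nL\ge(k/(en))^L\ge(k/n)^{3L}$ and $N_L/N\le(k/n)^L$. For $k\le n/3$, we also have $N_L\le\binom n{k-L}\le N(k/(n-k))^L\le N(k/n)^{L/2}$. Taking $L=0$ and $L=\min\{k,\lceil2L_*\rceil\}$ gives the upper bound in both cases.

For the lower bound, the term with $L=0$ equals $\sqrt{NT}$. If $L\ge\max\{1,L_*/6\}$, then $L\ge(1+L_*)/7$. If $1\le L<L_*/6$, then $\sqrt{N_LT}\ge2^{L_*/4}n^{1/3}T^{2/3}$.
\end{proof}

\end{document}
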